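\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\Exp}{\mathbb{E}}

\title{A Short Proof for the Median:\\Approximation with a Depth-8, Linear-Width ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta, Safran and Valiant proved that a ReLU network of depth $46$, width $\Ocal(d)$ and weights $\Ocal(d^2/\epsilon)$ approximates the median of $d$ uniform inputs with mean squared error at most $\epsilon+\exp(-d^{\Omega(1)})$. We give a short, self-contained proof of this theorem, which also lowers the depth to $8$. Three steps of interpolation search leave few candidates for the median. We add these candidates up over the residue classes modulo small primes, and observe that the median is an order statistic of the resulting sums, at a rank that does not depend on which candidates collide. The network therefore needs neither sampling nor a search for a collision-free hash function.
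\end{abstract}

\section{Introduction}

Order statistics are a natural test case for the tradeoff between depth and width in neural networks. Comparing all pairs of inputs approximates any order statistic of $d$ numbers in depth $3$, but takes quadratic width \citep{SRV,DSV}. For the maximum, Safran, Reichman and Valiant \citep{SRV} reached linear width at depth $\Ocal(\log\log d)$, and Safran \citep{Safran} showed that exact computation at constant depth needs super-linear width.

Dutta, Safran and Valiant \citep[Theorem~3.3]{DSV} then showed that constant depth and linear width can be had together, even for the median, if the input is uniform on the unit hypercube and an additional error of $\exp(-d^{\Omega(1)})$ is allowed. Theirs is the only proof we know of, and it is long. It runs four rounds of sampling to narrow down a set of candidates. From the second round on, the network must gather a sample from unknown positions of a sparse vector, rescale a rank by a data-dependent ratio, and round the result. The surviving candidates are hashed in many ways, and a collision-free hash is then identified and extracted. The implementation uses thirteen auxiliary networks \citep[Appendices~D, F and~G]{DSV}. How much of this is needed?

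In this paper we keep their outline (sparsify, hash, compare all pairs) and replace its two difficult parts. Sampling is unnecessary, because for uniform inputs the number of entries below a threshold already tells us how far to move that threshold. Finding a collision-free hash is unnecessary, because pooling all the hash tables repeats each candidate so many times that the collisions do not affect a suitably chosen order statistic.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:main} states the theorem and defines the whole network, and Section~\ref{sec:summary} lists open questions. The complete proof is in Appendix~\ref{app:proof}.

\subsection*{Our contributions}
\begin{itemize}
\item We prove the main theorem of \citep{DSV} with depth $8$ in place of $46$, width $6d$, and weights at most $9d^2/\epsilon$ (Theorem~\ref{thm:main}). The network is built from a single two-neuron gate. The only results we use without proof are the Chernoff bound and Chebyshev's estimate for the number of primes.
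\item We show that a fixed linear map to dimension at most $\sqrt d$ preserves the order statistics of the non-zero entries of every sufficiently sparse nonnegative vector, up to an affine change of rank (Lemma~\ref{lem:hash}).
\item The same construction handles every rank, and has depth $5$ for the maximum (Corollary~\ref{cor:ranks}).
\end{itemize}

\subsection*{Additional related work}

\paragraph{Selection with ReLU networks.}
Besides the outline above, we take from \citep{DSV} the restriction to $\delta$-separated inputs, the use of differences of ReLUs to compare and filter, and the clipping of the output. Lemma~\ref{lem:select} is their all-pairs rank selection, which builds on \citep{SRV}, modified to allow ties. Selecting from a narrow window around the target goes back at least to Floyd and Rivest \citep{FR}.

\paragraph{Interpolation search.}
Our threshold update is a fixed-slope version of Peterson's interpolation search \citep{Peterson}. The fact that each probe roughly takes the square root of the error underlies the classical $\log\log d$ analysis of that method \citep{YY,PIA}. The first update is also the linear term in Bahadur's representation of a sample quantile \citep{Bahadur}.

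\paragraph{Deterministic sketches.}
Summing a vector over residue classes modulo primes is a sketch due to Gasieniec and Muthukrishnan, analyzed under the name CR-precis by Ganguly and Majumder \citep{GM}. As with the superimposed codes of Kautz and Singleton \citep{KS}, its key property is that two indices share few buckets. Sketches of sparse vectors were combined with neural networks in \citep{DLST}. These works decode coordinates of the sketched vector, whereas we read an order statistic directly from the sketch.

\section{Preliminaries and notation}\label{sec:notation}

\paragraph{Notations.}
Let $[n]=\{1,\ldots,n\}$, and let $\Rcal_k(\bx)$ be the $k$-th smallest entry of $\bx\in\mathbb{R}^d$. We set $\med(\bx)=\Rcal_{\lceil d/2\rceil}(\bx)$, which for even $d$ is the convention of \citep{DSV}. We write $\Ucal([0,1]^d)$ for the uniform distribution on the unit hypercube. All implied constants are absolute.

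\paragraph{Neural networks.}
Networks are fully connected and feed-forward, without skip connections. A hidden layer applies an affine map followed by $\relu{u}=\max\{0,u\}$ in each coordinate, and the output is an affine function of the last hidden layer. As in \citep{DSV}, a network with $h$ hidden layers has \emph{depth} $h+1$, and its \emph{width} is the size of its largest hidden layer. Our bounds on weights also cover the biases.

\paragraph{Two classical estimates.}
The Chernoff bound \citep[Theorem~2.1]{JLR} implies that a binomial variable $X$ with mean $\mu$ satisfies
\begin{equation}\label{eq:chernoff}
\mathbb{P}\left[|X-\mu|\ge u\right]\le 2\exp\left(-\frac{u^2}{2\mu+u}\right)\qquad\text{for all }u>0.
\end{equation}
Chebyshev's estimate \citep[Theorem~7]{HW} says that the number of primes up to $n\ge2$ is $\Theta(n/\log n)$.

\section{Neural network approximation for the median function}\label{sec:main}

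\subsection{Depth $8$ and width $\Ocal(d)$ median computation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For all $d\ge1$ and $\epsilon>0$, some ReLU network $\Ncal$ of depth $8$, width at most $6d$ and weights of magnitude at most $9d^2/\epsilon$ satisfies
\[
\Exp_{\bx\sim\Ucal([0,1]^d)}\left[(\Ncal(\bx)-\med(\bx))^2\right]\le\epsilon+\exp(-d^{c}).
\]
\end{theorem}

The output of our network is nonnegative, so appending one-neuron identity layers gives depth exactly $46$ and recovers the statement in \citep{DSV}. The proof is in Appendix~\ref{app:proof}. A small adjustment, given in Appendix~\ref{app:ranks}, covers the other ranks.

\begin{corollary}\label{cor:ranks}
For every $k\in[d]$, Theorem~\ref{thm:main} holds with $\Rcal_k$ in place of $\med$ and with weights $\Ocal(d^2/\epsilon)$. For the maximum, depth $5$ suffices.
\end{corollary}

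In particular, if the median is defined as the mean of the two middle entries, it is enough to average two such networks.

\subsection{The construction}

\paragraph{Sparsification step.}
For an integer $t$, let
\[
F(t)=\#\{i: x_i\le t/d\}.
\]
We want a threshold $t$ with $F(t)$ close to $k=\lceil d/2\rceil$. Raising $t$ by one raises $F(t)$ by one on average, so we correct a residual $e=k-F(t)$ by moving to $t+e$. The new residual is the fluctuation of a count with mean $|e|$, which is about $\sqrt{|e|}$. Starting from $t=k$, three steps take the residual from about $d^{1/2}$ to about $d^{1/16}$. We then zero out all entries outside a window that holds the median and $\Ocal(d^{1/10})$ other candidates.

\paragraph{Hashing step.}
Let $R$ be the number of primes $p\le d^{1/4}$. For each such prime and each residue $h$ modulo $p$, form the \emph{bucket} $\{i\in[d]:i\equiv h \pmod p\}$. List the buckets as $B_1,\ldots,B_M$. Every index lies in exactly $R$ buckets, and $M\le Rd^{1/4}\le\sqrt d$. We sum the candidates in each bucket. If no two candidates shared a bucket, the sums in decreasing order would begin with a run of $R$ copies of each candidate. There are fewer than $R/2$ collisions in total, so the middle position of each run keeps its value. Comparing all pairs of sums finds the entry in that position with $\Ocal(M^2)=\Ocal(d)$ neurons.

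\paragraph{The network.}
We use the gate $G(v,u)=\relu{v+u}-\relu{u}$. For $v\ge0$ it satisfies
\begin{equation}\label{eq:gate}
0\le G(v,u)\le v,\qquad G(v,u)=v\ \text{ if }u\ge0,\qquad G(v,u)=0\ \text{ if }u\le-v.
\end{equation}

\begin{definition}\label{def:net}
Let $k=\lceil d/2\rceil$, $w=\lceil d^{1/10}\rceil$, $\delta=\epsilon/(3d^2)$, and $\widehat F(t)=\sum_{i=1}^d G\big(1,\frac{t/d-x_i}{\delta}\big)$. Starting from $t_0=k$, the hidden layers of $\Ncal$ compute the following quantities, for $i\in[d]$ and $j\in[M]$.
\begin{align*}
&\text{Layers 1--3:}&& t_{n+1}=t_n+k-\widehat F(t_n)\quad(n=0,1,2),\qquad a=t_3-w,\qquad b=t_3+w.\\[3pt]
&\text{Layer 4:}&& y_i=G\big(x_i,\tfrac{b/d-x_i}{\delta}\big)-G\big(x_i,\tfrac{a/d-x_i}{\delta}\big),\qquad z_j=\textstyle\sum_{i\in B_j}y_i,\\
&&& q=\big(\widehat F(b)-k\big)R+\lceil R/2\rceil.\\[3pt]
&\text{Layer 5:}&& \rho_j=\textstyle\sum_{l=1}^M G\big(1,\tfrac{z_l-z_j}{\delta}-\one{l>j}\big).\\[3pt]
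&\text{Layer 6:}&& \widehat m=\textstyle\sum_{j=1}^M\big(G(z_j,q-\rho_j)-G(z_j,q-1-\rho_j)\big).\\[3pt]
&\text{Layer 7:}&& \Ncal(\bx)=G(1,\widehat m-1)=\min\{1,\max\{0,\widehat m\}\}.
\end{align*}
\end{definition}

\section{Summary and future work}\label{sec:summary}

Three counts, one linear sketch and one round of comparisons suffice to approximate the median in linear width. Two questions remain. First, depth $3$ does not suffice for linear width and exponentially bounded weights \citep[Section~4]{DSV}, and we do not know whether a depth from $4$ to $7$ does. Second, our threshold update uses the uniform distribution assumed in the theorem. Dutta, Safran and Valiant remark that their sampling method extends to other i.i.d.\ inputs, given only bounds on the range and density. We make no such claim for our network, and an equally short argument in that setting would be of interest. Like theirs, our bound is asymptotic, and we have not optimized $c$.

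\begin{thebibliography}{99}
\bibitem{Bahadur} R.~R. Bahadur. A note on quantiles in large samples. \emph{Annals of Mathematical Statistics}, 37(3):577--580, 1966.
\bibitem{DLST} A.~Daniely, N.~Lazic, Y.~Singer and K.~Talwar. Sketching and neural networks. arXiv:1604.05753, 2016.
\bibitem{DSV} A.~Dutta, I.~Safran and P.~Valiant. The median is easier than it looks: Approximation with a constant-depth, linear-width ReLU network. In \emph{COLT}, PMLR 336:2145--2199, 2026. Numbering follows arXiv:2602.07219.
\bibitem{FR} R.~W. Floyd and R.~L. Rivest. Expected time bounds for selection. \emph{Communications of the ACM}, 18(3):165--172, 1975.
\bibitem{GM} S.~Ganguly and A.~Majumder. CR-precis: A deterministic summary structure for update data streams. In \emph{ESCAPE}, pages 48--59, 2007.
\bibitem{HW} G.~H. Hardy and E.~M. Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, fifth edition, 1979.
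\bibitem{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{KS} W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory}, 10(4):363--377, 1964.
\bibitem{PIA} Y.~Perl, A.~Itai and H.~Avni. Interpolation search---a $\log\log N$ search. \emph{Communications of the ACM}, 21(7):550--553, 1978.
\bibitem{Peterson} W.~W. Peterson. Addressing for random-access storage. \emph{IBM Journal of Research and Development}, 1(2):130--146, 1957.
\bibitem{Safran} I.~Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
\bibitem{SRV} I.~Safran, D.~Reichman and P.~Valiant. How many neurons does it take to approximate the maximum? In \emph{SODA}, 2024.
\bibitem{YY} A.~C. Yao and F.~F. Yao. The complexity of searching an ordered random table. In \emph{FOCS}, 1976.
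\end{thebibliography}

\appendix

\section{Depth $8$, width $\Ocal(d)$ median computation}\label{app:proof}

We use the notation of Section~\ref{sec:main}. Until the last paragraph of this appendix, we assume that $\epsilon<1$ and that $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant.

\subsection{Sparsification step}

Probability enters the proof only through the following event.

\begin{definition}
Let $\lambda=d^{1/64}$. An input $\bx\in[0,1]^d$ is \emph{good} if its entries are at distance at least $\delta$ from one another and from the grid $\frac1d\mathbb{Z}$, and
\begin{equation}\label{eq:regular}
|F(t)-F(t')-(t-t')|\le\lambda\sqrt{|t-t'|}\qquad\text{for all }t,t'\in\{0,\ldots,d\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:good}
An input $\bx\sim\Ucal([0,1]^d)$ is good with probability at least $1-\epsilon-2d^2e^{-\lambda/3}$.
\end{lemma}

\begin{proof}
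Two given entries are within $\delta$ of each other with probability at most $2\delta$, and a given entry is within $\delta$ of the grid with probability at most $2d\delta$. So separation fails with probability at most $\binom d2\cdot2\delta+2d^2\delta\le\epsilon$. For $t>t'$, the count $F(t)-F(t')$ is binomial with mean $\mu=t-t'\ge1$. Taking $u=\lambda\sqrt\mu$ in \eqref{eq:chernoff}, and using $2\mu+u\le3\lambda\mu$, we see that this pair violates \eqref{eq:regular} with probability at most $2e^{-\lambda/3}$. There are $\binom{d+1}2\le d^2$ pairs.
\end{proof}

\begin{lemma}\label{lem:window}
If $\bx$ is good, then $a$ and $b$ are integers, $\widehat F(b)=F(b)$, and $y_i=x_i\one{a/d<x_i\le b/d}$ for all $i$. Moreover,
\[
b<2a\qquad\text{and}\qquad F(a)<k\le F(b)\le F(a)+4w.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gate} and separation from the grid, $G\big(v,\frac{t/d-x_i}{\delta}\big)=v\one{x_i\le t/d}$ for all $v\in[0,1]$ and $t\in\mathbb{Z}$. Hence $\widehat F=F$ on the integers, all of $t_0,\ldots,t_3,a,b$ are integers, and $y_i$ is as claimed.

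We have $F(0)=0$. So if $t_n\in[0,d]$, then \eqref{eq:regular} with $t'=0$ gives
\[
|t_{n+1}-k|=|F(t_n)-t_n|\le\lambda\sqrt d.
\]
By induction, each of $t_0,\ldots,t_3,a,b$ is $d/2+o(d)$. In particular they all lie in $[0,d]$, and $b<2a$.

Let $e_n=k-F(t_n)$. Since $t_0=k$ and $t_{n+1}-t_n=e_n$, inequality \eqref{eq:regular} gives
\[
|e_0|\le\lambda\sqrt d,\qquad |e_{n+1}|=|F(t_{n+1})-F(t_n)-(t_{n+1}-t_n)|\le\lambda\sqrt{|e_n|}.
\]
Thus $|e_3|\le\lambda^2d^{1/16}=d^{3/32}=o(w)$. One more use of \eqref{eq:regular} yields
\[
|F(t_3\pm w)-(k\pm w)|\le|e_3|+\lambda\sqrt w<w,
\]
that is, $k-2w<F(a)<k<F(b)<k+2w$.
\end{proof}

\subsection{Hashing step}

The two lemmas in this subsection are deterministic. The first says that the $r$-th largest entry of a sparse vector is the $q$-th largest of its bucket sums, where $q$ is affine in $r$.

\begin{lemma}\label{lem:hash}
Let $\by\in[0,\infty)^d$ have $s$ non-zero entries, where $s^2\log_2d\le R$, and let $z_j=\sum_{i\in B_j}y_i$. Let $r\in[s]$, let $m$ be the $r$-th largest entry of $\by$, and let $q=(r-1)R+\lceil R/2\rceil$. Then
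\begin{equation}\label{eq:rank}
\#\{j:z_j>m\}<q\le\#\{j:z_j\ge m\}.
\end{equation}
\end{lemma}

\begin{proof}
A \emph{collision} is an unordered pair of distinct indices in the support of $\by$, together with a bucket containing both. Distinct $i,i'\in[d]$ share at most $\log_2d$ buckets, since $|i-i'|$ has at most $\log_2d$ prime divisors. The number $L$ of collisions therefore satisfies $L\le\binom s2\log_2d<R/2$.

A bucket whose sum exceeds $m$ either has a collision or contains one of the at most $r-1$ indices with $y_i>m$. There are at most $(r-1)R+L<q$ such buckets.

Now fix $r$ indices with $y_i\ge m$. Every bucket containing one of them has sum at least $m$. By inclusion--exclusion, the number of these buckets is at least $rR-L>(r-1)R+R/2$. Being an integer, it is at least $q$.
\end{proof}

The second lemma says that layers 5 and 6 extract this entry.

\begin{lemma}\label{lem:select}
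Let $\bz\in[0,\infty)^M$, $m\in[0,1]$ and $q\in\mathbb{Z}$ satisfy \eqref{eq:rank}. Suppose that each $z_j$ either equals $m$ or is at distance at least $\delta$ from $m$. Then the formulas of layers 5 and 6 give $\widehat m=m$.
\end{lemma}

\begin{proof}
Write \eqref{eq:rank} as $n_><q\le n_\ge$. By \eqref{eq:gate}, the $l$-th term of $\rho_j$ lies in $[0,1]$. It equals $1$ if $z_l\ge z_j+\delta$, equals $0$ if $z_l\le z_j-\delta$, and equals $\one{l\le j}$ if $z_l=z_j$. There are three cases.
\begin{itemize}
\item If $z_j>m$, the terms with $z_l\le m$ vanish, so $\rho_j\le n_>\le q-1$.
\item If $z_j<m$, the terms with $z_l\ge m$ or $l=j$ equal $1$, so $\rho_j\ge n_\ge+1\ge q+1$.
\item If $z_j=m$, then $\rho_j=n_>+\#\{l\le j:z_l=m\}$. Over all such $j$, this takes each of the values $n_>+1,\ldots,n_\ge$ once.
\end{itemize}
So exactly one $j$ has $\rho_j=q$, and it contributes $G(m,0)-G(m,-1)=m$ to $\widehat m$. Every other $j$ contributes $0$. Indeed, either $\rho_j\le q-1$, and both of its gates output $z_j$; or $\rho_j\ge q+1$ and $z_j\le m\le1$, and both output $0$.
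\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Error.}
Let $\bx$ be good and let $m=\Rcal_k(\bx)$. By Lemma~\ref{lem:window}, the non-zero entries of $\by$ are the entries of $\bx$ of ranks $F(a)+1,\ldots,F(b)$. There are $s\le4w$ of them, and $m$ is the $r$-th largest, where $r=F(b)-k+1$. Hence layer 4 computes $q=(r-1)R+\lceil R/2\rceil$. We have $s^2\log_2d=\Ocal(d^{1/5}\log d)$, while $R=\Omega(d^{1/4}/\log d)$ by Chebyshev's estimate. So Lemma~\ref{lem:hash} applies and gives \eqref{eq:rank}.

Next, each $z_j$ is zero, a single entry of $\bx$, or a sum of at least two entries larger than $a/d$. In the first two cases, separation shows that $z_j=m$ or $|z_j-m|\ge\delta$. In the third, $z_j>2a/d\ge(b+1)/d\ge m+\delta$. Lemma~\ref{lem:select} now gives $\widehat m=m$, and so $\Ncal(\bx)=m$.

On all other inputs the squared error is at most $1$, because $\Ncal$ takes values in $[0,1]$. By Lemma~\ref{lem:good}, the mean squared error is at most
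\[
\epsilon+2d^2\exp(-d^{1/64}/3)\le\epsilon+\exp(-d^{1/65}).
\]

\paragraph{Depth and width.}
A gate takes two neurons, and so does copying a value through a layer as $u=\relu{u}-\relu{-u}$. We copy $\bx$ through layers 1--3, $t_1$ through layer 2, $t_2$ through layer 3, and $\bz$ and $q$ through layer 5. The arguments of every gate are then affine functions of the preceding layer. Layers 1--3 have at most $4d+2$ neurons each, and layers 4, 5, 6 and 7 have $6d$, $2M^2+2M+2$, $4M$ and $2$ neurons respectively. Since $M^2\le d$, the width is $6d$. The depth is $8$.

\paragraph{Weights.}
Write each of $x_i,t_n,a,b,z_j,\rho_j,\widehat m$ as an affine function of the layer that computes or copies it. The coefficients lie in $\{0,\pm1\}$. The constant term has magnitude at most $2d$ for $t_n,a,b$, and is zero for the others. For $q$, the coefficients and the constant term have magnitude at most $Rd\le d^2\le1/\delta$. The gates in Definition~\ref{def:net} multiply $t_n,a,b$ by $1/(d\delta)$, multiply $x_i$ and $z_l-z_j$ by at most $1/\delta$ in magnitude, and scale nothing else. Every weight and bias thus has magnitude at most $2/\delta+1\le9d^2/\epsilon$.

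\paragraph{Remaining cases.}
Choose $c\in(0,1/65]$ with $d_0^{\,c}\le\ln4$. If $\epsilon<1$ and $d<d_0$, the constant network $1/2$ has error at most $1/4\le\exp(-d^c)$. If $\epsilon\ge1$, the zero network has error at most $\epsilon$. \qed

\section{Proof of Corollary~\ref{cor:ranks}}\label{app:ranks}

As before, we may assume that $\epsilon<1$ and that $d$ is large. We may also assume $k\ge d/2$, since $\Rcal_k(\bx)=1-\Rcal_{d+1-k}(1-x_1,\ldots,1-x_d)$. This reflection at most doubles the weight bound, because each neuron in the first layer reads one input. The value $k=\lceil d/2\rceil$ was used only in the second paragraph of the proof of Lemma~\ref{lem:window}, so it suffices to recover that lemma. Let $\bx$ be good, let $g=d-k$, and note that $F(d)=d$.

Suppose that $g\ge2w$. If $|t_n-k|\le g/2$, then $t_n\in[d/4,d-w]$, and \eqref{eq:regular} with $t'=d$ gives
\[
|t_{n+1}-k|=|F(t_n)-t_n|\le\lambda\sqrt{2g}\le g/2.
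\]
By induction $t_0,\ldots,t_3\in[d/4,d-w]$. Hence $a,b\in[0,d]$ and $b<2a$, and the rest of the proof is unchanged.

Suppose that $g<2w$, which includes the maximum. Omit layers 1--3, so that the depth is $5$, and fix $a=d-3w$ and $b=d$. Then $b<2a$, $F(b)=d$, and $|F(a)-(d-3w)|\le\lambda\sqrt{3w}<w$ by \eqref{eq:regular}. Thus $d-4w<F(a)<d-2w<k$, and all the conclusions of Lemma~\ref{lem:window} hold. \qed

\end{document}
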